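# A SHORT PROOF OF $L_p$-NORM CONSISTENCY OF KERNEL ESTIMATES OF REGRESSION AND HETEROSKEDASTICITY WHEN THE REGRESSOR DENSITY IS KNOWN AND, FOR $p>1$, BOUNDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the regressor in a model $Y=\mu(X)+\varepsilon$ has a known density $\phi$, then $\phi$ can serve as the denominator of a kernel estimator of $\mu_r(x)=E(Y^r|X=x)$. The main theorem of Singh (1991) asserts that, under moment, kernel and bandwidth conditions alone, this estimator is $L_1$-norm consistent on $\mathbb R^d$, and $L_p$-norm consistent for $1<p<\infty$ on sets where $\phi$ is bounded away from zero. We show that the second assertion is false for every $p>1$. We then give a short elementary proof of the first assertion in full, and of the second under the added condition $\mu_r\phi\in L_p$, which holds if $\phi$ is bounded. The exponent in this condition cannot be lowered. Without the added condition, the same proof gives a necessary and sufficient condition for consistency. For $p>2$ our moment, kernel and bandwidth conditions are weaker than Singh's. His theorems on heteroskedasticity and variance estimation, which assume a bounded regression, follow with the same correction.

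## 1. INTRODUCTION

Consider the model $Y=\mu(X)+\varepsilon$, where the response $Y$ is real, the regressor $X$ takes values in $\mathbb R^d$, and $E(\varepsilon|X)=0$. The regression $\mu(x)$ and the heteroskedasticity $\sigma^2(x)=\operatorname{var}(Y|X=x)$ are determined by the conditional moments $\mu_r(x)=E(Y^r|X=x)$. The kernel method of Nadaraya (1964) and Watson (1964) estimates $\mu_r$ by a ratio whose denominator estimates the density $\phi$ of $X$. When $\phi$ is known it can replace this denominator, as in Greblicki and Krzyzak (1980), Johnston (1982) and Härdle (1986).

Singh (1991, Theorem 3.1) stated that the resulting estimator is $L_p$-norm consistent, with no continuity assumptions and no upper bound on $\phi$. His argument first obtains pointwise limits from the theory of Lebesgue points, and then integrates them by generalized dominated convergence. It treats the random error separately for $p=1$, $1<p\le2$ and $p>2$, in the last case by interpolation with two auxiliary exponents. We know of no other proof of the theorem and of no earlier correction.

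The nearest related work concerns other kernel estimators. Devroye and Wagner (1979) and Devroye and Györfi (1985) prove $L_1$ consistency of density estimates without continuity. Bretagnolle and Huber (1979), Mason (2009) and Goldenshluger and Lepski (2011) bound $L_p$ errors using Rosenthal-type inequalities or probability in Banach spaces.

**For $p>1$ Singh's theorem cannot be proved as stated, because it is false.** A pole of $\phi$ can make the integrated bias diverge, even when $Y$ is constant. We prove the case $p=1$ at full strength. For $p>1$ we prove the theorem when $\mu_r\phi\in L_p$, and under Singh's hypotheses alone we give an exact criterion for his conclusion.

The proof is short because it integrates over $x$ before taking any limit. One moment inequality, proved in a single display, then controls the random error for all $p$, and continuity of translation controls the bias. We use no Lebesgue points, radial majorant of the kernel, generalized dominated convergence or auxiliary exponents. Nor do we use the inequalities of Khintchine, Marcinkiewicz–Zygmund or Rosenthal.

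Section 2 defines the estimators and the norms. Section 3 contains the corrected theorems (Theorems 3.1–3.3), the counterexample (Theorem 3.4) and their proofs. Section 4 discusses the hypotheses and the sources of the method.

## 2. NOTATION, ESTIMATORS AND NORMS

Let $(Y_j,X_j)$, $1\le j\le n$, be independent copies of $(Y,X)$, and let $\lambda$ be the law of $X$, with Lebesgue density $\phi$. For $r\ge0$ we suppose that $Y^r$ is real and integrable, with $Y^0=1$. Put $\psi_r=\mu_r\phi$, taken to be zero where $\phi=0$. Quotients by $\phi$ are considered only where $\phi>0$. The symbol $L_p$ and unmarked integrals refer to Lebesgue measure on $\mathbb R^d$. Note that $\psi_r\in L_1$.

Fix a Borel function $K\in L_1$ with $\int K=1$, and bandwidths $h=h_n>0$ with $h\to0$. Define

$$\xi_j(x)=h^{-d}\,Y_j^r\,K\Big(\frac{X_j-x}{h}\Big),\qquad \hat\psi_r=\frac1n\sum_{j=1}^n\xi_j,\qquad \hat\mu_r=\frac{\hat\psi_r}{\phi}. \tag{2.1}$$

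When $|\mu(X)|\le B$ almost surely and $K\in L_2$, let $\tilde\mu$ be $\hat\mu_1$ truncated to $[-B,B]$. Following Singh, put

$$\hat\sigma^2=\hat\mu_2-\tilde\mu^2,\qquad V=\frac{\sigma^2\int K^2}{nh^d\phi},\qquad \hat V=\frac{\hat\sigma^2\int K^2}{nh^d\phi}. \tag{2.2}$$

For a random function $g$ and a Borel set $A$, write

$$\|g\|_{p,A}=\Big(\int_A E|g(x)|^p\,d\lambda(x)\Big)^{1/p}.$$

This is an $L_p$-norm for a measure of total mass at most one, so it is nondecreasing in $p$.

Call $A$ *admissible* if, for some $\alpha>0$, we have $\phi\ge\alpha$ $\lambda$-a.e. on $A$. This is Singh's condition (2.7). For such a set, $d\lambda=\phi\,dx$ gives

$$\|g/\phi\|_{p,A}^p\le\alpha^{1-p}\int E|g(x)|^p\,dx. \tag{2.3}$$

Finally, for $G\in L_1$ let $T_h^Gf(x)=\int G(u)f(x+hu)\,du$. Conditioning on $X_1$ and changing variables gives, for almost every $x$,

$$E\hat\psi_r=T_h^K\psi_r,\qquad E|\hat\psi_r|\le T_h^{|K|}\Psi_r, \tag{2.4}$$

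where $\Psi_r(x)=E(|Y|^r\,|\,X=x)\,\phi(x)$ belongs to $L_1$.

## 3. $L_p$-NORM CONVERGENCE OF THE ESTIMATORS

**Theorem 3.1.** *Let $r\ge0$, $1\le p<\infty$ and $q=\max(p,2)$. Suppose that*

$$E|Y|^{rq}<\infty,\qquad K\in L_q,\qquad nh^{d(q-1)}\to\infty. \tag{3.1}$$

*(a) If $A$ is admissible and $\psi_r\in L_p$, then*

$$\|\hat\mu_r-\mu_r\|_{p,A}\to0. \tag{3.2}$$

*The condition $\psi_r\in L_p$ holds automatically if $p=1$ or if $\phi$ is bounded.*

*(b) If $p=1$, then (3.2) holds with $A=\mathbb R^d$.*

*(c) For every admissible $A$, whether or not $\psi_r\in L_p$, we have $\|\hat\mu_r-E\hat\mu_r\|_{p,A}\to0$. Moreover, (3.2) holds if and only if the nonrandom functions $|E\hat\mu_r|^p$, $n\ge1$, are uniformly integrable on $(A,\lambda)$.*

Singh's hypotheses imply (3.1). For $p\le2$ they contain it. For $p>2$ he assumes, for some $0<\eta<2$ and $w=2(p-\eta)/(2-\eta)$, that

$$E|Y|^{rw}<\infty,\qquad K\in L_w,\qquad n^{\eta/2}h^{d(p-1)}\to\infty.$$

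These give (3.1) because $w>p$, $L_1\cap L_w\subset L_p$ and $n^{\eta/2}\le n$. For all $p$ he also requires the radial majorant of $K$ to lie in $L_1\cap L_2$, which we do not need.

**Theorem 3.2.** *Let $1\le p<\infty$, let (3.1) hold with $r=2$, and let $|\mu(X)|\le B$ almost surely. Suppose either that $p=1$ and $A=\mathbb R^d$, or that $A$ is admissible and $\psi_1,\psi_2\in L_p$. Then $\|\hat\sigma^2-\sigma^2\|_{p,A}\to0$.*

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, with $A$ admissible, $nh^d\|\hat V-V\|_{p,A}\to0$.*

The last theorem shows that for $p>1$ an added condition is unavoidable.

**Theorem 3.4.** *Let $1<p<\infty$ and $1/p\le a<1$. Take $d=1$, $Y\equiv1$, $B=1$, $K=\frac12\mathbf 1_{[-1,1]}$, $A=[-\frac12,0]$ and*

$$\phi(x)=c\,\mathbf 1_{[-1,0]}(x)+c\,x^{-a}\mathbf 1_{(0,1]}(x),\qquad c=\frac{1-a}{2-a}.$$

*For every $r\ge0$ and every sequence $h\to0$, each of*

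$$\|\hat\mu_r-\mu_r\|_{p,A}^p,\qquad \|\hat\sigma^2-\sigma^2\|_{p,A}^p,\qquad (nh)^p\|\hat V-V\|_{p,A}^p$$

*is at least $\frac c2\,8^{-p}h^{1-ap}$ for all large $n$. Thus none of them tends to zero, and all tend to infinity if $a>1/p$.*

With $h=1/\log(n+2)$, this example satisfies every hypothesis of Singh's Theorems 3.1–3.3, and $A$ is a compact subset of the interior of the support. When $a=1/p$, the function $\psi_r=\phi$ belongs to $L_s$ for every $1\le s<p$. So the exponent in the condition $\psi_r\in L_p$ cannot be lowered.

The proof of Theorem 3.1 rests on two lemmas.

**Lemma 3.1.** *Let $q\ge2$, and let $\bar\xi$ be the average of i.i.d. real random variables $\xi_1,\dots,\xi_n$ with $E|\xi_1|^q<\infty$. Then*

$$E|\bar\xi-E\bar\xi|^q\le\frac{2^q}{n}E|\xi_1|^q.$$

**Proof.** Let $(\xi_j')$ be an independent copy of $(\xi_j)$. Put $\delta_j=\xi_j-\xi_j'$, let $\bar\delta$ be the average of the $\delta_j$, and put $Q=(n^{-1}\sum_j\delta_j^2)^{1/2}$. Then $|\bar\delta|\le Q$. Reversing the sign of $\delta_i$ changes neither $Q$ nor the joint law of the $\delta_j$, so $E(\delta_i\delta_jQ^{q-2})=0$ for $i\ne j$. Hence

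$$E|\bar\xi-E\bar\xi|^q\le E|\bar\delta|^q\le E(\bar\delta^{\,2}Q^{q-2})=\frac{EQ^q}{n}\le\frac{E|\delta_1|^q}{n}\le\frac{2^qE|\xi_1|^q}{n}.$$

The first inequality is Jensen's, conditionally on $(\xi_j)$. The bound on $EQ^q$ follows from the convexity of $t^{q/2}$. □

**Lemma 3.2.** *If $G\in L_1$, $1\le p<\infty$ and $f\in L_p$, then $T_h^Gf\to f\int G$ in $L_p$ as $h\to0$.*

**Proof.** By Minkowski's integral inequality,

$$\Big\|T_h^Gf-f\int G\Big\|_{L_p}\le\int|G(u)|\,\|f(\cdot+hu)-f\|_{L_p}\,du.$$

The integrand is at most $2|G(u)|\,\|f\|_{L_p}$, and it tends to zero for each $u$ because translation is continuous in $L_p$. Dominated convergence applies. □

**Proof of Theorem 3.1.** Integrating first over $x$, with the sample fixed, gives

$$\int E|\xi_1(x)|^q\,dx=h^{-d(q-1)}\,E|Y|^{rq}\int|K|^q<\infty. \tag{3.3}$$

So Lemma 3.1 applies at almost every $x$. Together with (2.3), it gives for admissible $A$

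$$\|\hat\mu_r-E\hat\mu_r\|_{p,A}^q\le\|\hat\mu_r-E\hat\mu_r\|_{q,A}^q\le\frac{2^q\,E|Y|^{rq}\int|K|^q}{n(\alpha h^d)^{q-1}}\to0. \tag{3.4}$$

(a) If $\psi_r\in L_p$, then (2.3), (2.4) and Lemma 3.2 give

$$\|E\hat\mu_r-\mu_r\|_{p,A}^p\le\alpha^{1-p}\int|T_h^K\psi_r-\psi_r|^p\to0. \tag{3.5}$$

The triangle inequality now yields (3.2). We always have $\psi_r\in L_1$, and for bounded $\phi$ Jensen's inequality gives $\int|\psi_r|^p\le(\sup\phi)^{p-1}E|Y|^{rp}<\infty$.

(b) Fix $\alpha>0$. Part (a) applies to the set $\{\phi\ge\alpha\}$. On the remaining set $C_\alpha=\{0<\phi<\alpha\}$ we use (2.4) and Lemma 3.2, obtaining

$$\limsup_n\|\hat\mu_r-\mu_r\|_{1,\mathbb R^d}\le\lim_n\int_{C_\alpha}\big(T_h^{|K|}\Psi_r+\Psi_r\big)=\Big(1+\int|K|\Big)\int_{C_\alpha}\Psi_r.$$

As $\alpha\downarrow0$ the sets $C_\alpha$ decrease to the empty set, so the right side tends to zero.

(c) The first assertion is (3.4). It shows that (3.2) is equivalent to $E\hat\mu_r\to\mu_r$ in $L_p(A,\lambda)$. Each $E\hat\mu_r$ belongs to this space, by (3.3), Jensen's inequality and (2.3) with exponent $q$. Also $E\hat\mu_r\to\mu_r$ in $\lambda$-measure on $A$, by (3.5) with exponent 1. It remains to apply Vitali's theorem: on a finite measure space, a sequence in $L_p$ that converges in measure converges in $L_p$ if and only if its $p$th absolute powers are uniformly integrable. □

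**Proof of Theorem 3.2.** Condition (3.1) for $r=2$ implies it for $r=1$. Since $|\mu|\le B$, truncation to $[-B,B]$ does not increase the distance from $\mu$. Therefore

$$|\hat\sigma^2-\sigma^2|\le|\hat\mu_2-\mu_2|+2B\,|\hat\mu_1-\mu_1|,$$

and Theorem 3.1 applies to both terms. □

**Proof of Theorem 3.3.** We have $K\in L_1\cap L_q\subset L_2$, and $\lambda$-a.e. on $A$,

$$nh^d|\hat V-V|\le\alpha^{-1}\,|\hat\sigma^2-\sigma^2|\int K^2.$$

Apply Theorem 3.2. □

**Proof of Theorem 3.4.** Here $\mu_r=1$ and $\sigma^2=0$. Take $n$ so large that $h^{-a}\ge8$, which implies $h<1$. For $-h/2\le x\le0$, the window $[x-h,x+h]$ contains $(0,h/2]$, on which $\phi\ge ch^{-a}$. Hence

$$E\hat\mu_r(x)-1=\frac1{2hc}\int_{x-h}^{x+h}\phi(t)\,dt-1\ \ge\ \frac{h^{-a}}4-1\ \ge\ \frac{h^{-a}}8.$$

These $x$ form a subset of $A$ of $\lambda$-measure $ch/2$. By Jensen's inequality,

$$\|\hat\mu_r-\mu_r\|_{p,A}^p\ge\frac{ch}{2}\Big(\frac{h^{-a}}8\Big)^p.$$

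The same bound holds for $\hat\sigma^2$, because $\hat\sigma^2-\sigma^2\ge\hat\mu_2-1$. Finally, on $A$ we have $nh(\hat V-V)=(2c)^{-1}(\hat\sigma^2-\sigma^2)$, and $2c<1$. □

## 4. CONCLUDING REMARKS

The error in Singh (1991) lies in his Lemma 3.1. There the bias integrand is bounded by functions $g_n$ that converge almost everywhere to an integrable $g$. Generalized dominated convergence also requires $\int g_n\to\int g$, and this is not checked. In Theorem 3.4 with $a>1/p$, one has $\int g_n\to\infty$.

Under Singh's assumption on the kernel, our added condition is needed only near $A$. Let $K^*(t)=\operatorname{ess\,sup}_{\|u\|>t}|K(u)|$, and suppose as he does that $K^*(\|\cdot\|)\in L_1$. Since $K^*$ is nonincreasing, $t^dK^*(t)\to0$ as $t\to\infty$. Let $U$ be the closed $\rho$-neighbourhood of $A$, where $\rho>0$. Then, uniformly on $A$,

$$|T_h^K(\psi_r\mathbf 1_{U^c})|\le h^{-d}K^*(\rho/h)\int|\psi_r|\to0.$$

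If $\psi_r\mathbf 1_U\in L_p$, Lemma 3.2 handles the rest of the bias as in (3.5). So Singh's theorems are valid under his own hypotheses whenever $\phi$ is bounded on such a neighbourhood.

Singh calls the quantity $V$ in (2.2) the asymptotic variance of $\hat\mu_1$, and we have kept his formula. With a known denominator, the asymptotic variance in fact has $\mu_2$ in place of $\sigma^2$; compare Johnston (1982). Indeed,

$$nh^d\operatorname{var}\hat\psi_1=T_h^{K^2}\psi_2-h^d(T_h^K\psi_1)^2,$$

which tends to $\psi_2\int K^2$ in $\lambda$-measure by Lemma 3.2. Theorem 3.3 remains true with $\mu_2,\hat\mu_2$ in place of $\sigma^2,\hat\sigma^2$, by the same inequality and Theorem 3.1.

The ingredients of the proof are classical. Lemma 3.2 is the usual theorem on approximate identities, with its usual proof (Stein and Weiss, 1971, Chapter I). Setting aside a region of small mass, as in part (b), is a familiar device in $L_1$ density estimation (Devroye and Györfi, 1985). The split into bias and random error, and the deductions of Theorems 3.2 and 3.3, follow Singh.

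Lemma 3.1 uses standard symmetrization. It is a weak form of a consequence of the inequality of Marcinkiewicz and Zygmund (1937), which gives the order $n^{-q/2}$. Such stronger inequalities allow smaller bandwidths when $p>2$, and we do not claim that (3.1) is optimal. The order $n^{-1}$, however, already covers every bandwidth that Singh allows, and it follows from the cancellation of cross terms in a square.
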